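\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Nonparametric Classification from Corrupted Distances via Blind Radial Regression with an Application to Irrelevant Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest neighbor rules and local radial regression (LRR) classify a query from the training labels and their distances to the query. Their theory assumes that these distances are exact. This paper lets every squared distance be corrupted by independent additive noise of entirely unknown law, with no replicates and no clean sample. We propose \emph{blind radial regression} (BRR), a convex program from which the noise cancels. BRR is universally consistent: it needs no assumption on the data distribution or on the noise law, not even a moment. For $\beta$-H\"older problems in dimension $d$, one version of BRR, not tuned to the noise, attains the minimax rate $(\log\log n/\log n)^{2\beta}$ under arbitrary noise. It also attains the optimal polynomial exponent $\beta/(\beta+2d+2\gamma)$ when the characteristic function of the noise decays no faster than $|s|^{-\gamma}$. Known noise allows the exponent $\beta/(\beta+d+2\gamma)$, so not knowing the noise acts as a doubling of the dimension. As an application, we show that with $q$ irrelevant features the best distance-based rule needs $q^{\Theta(\epsilon^{-1/\beta})}$ samples for accuracy $\epsilon$, whereas every such rule with non-negative weights needs $e^{\Omega(q)}$.
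\end{abstract}

\textbf{Keywords:} Nonparametric classification, Universal consistency, Blind deconvolution, Irrelevant features

\section{Introduction}

Many classifiers use a training sample only through the labels and the distances to the query. We call them \emph{radial rules}. Examples are the kernel smoother, the $k$-nearest neighbor ($k$-NN) rule, weighted nearest neighbors \cite{Sam}, multiscale $k$-NN \cite{OS}, and local radial regression (LRR) \cite{Cao}. Cao, Okuno, Nakagawa and Shimodaira \cite{Cao} showed that regressing the labels on the distance and extrapolating to zero attains the optimal rate. They argued that the distance is the only explanatory variable needed, and applied the idea to stock price curves, for which only a dissimilarity is available.

This theory lets a window shrink around distance zero. It therefore needs a small observed distance to indicate a nearby point, which is often not the case. A distance may be measured with error, or it may mostly reflect variation that has nothing to do with the label. For instance, independent irrelevant features add independent noise to the squared Euclidean distance. They are a classical cause of exponential sample complexity for nearest neighbors \cite{LI}, and a related loss of contrast is described in \cite{Bey}. A user who sees only distances can neither remove this noise nor learn its law from a clean sample.

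Can the label probability still be extrapolated to distance zero, and at what cost? Table~\ref{tab} summarizes the answer.

\begin{table}[ht]
\centering
\caption{Minimax squared error of radial rules for $\beta$-H\"older problems in $\R^d$. The second row is sharp in the exponent (with $d\ge2$ for known noise).}\label{tab}
\begin{tabular}{lcc}
Noise on the squared distance & Known law & Unknown law (\textbf{BRR})\\ \midrule
None \cite{Cao} & $n^{-2\beta/(2\beta+d)}$ & --\\
Fourier decay no faster than $|s|^{-\gamma}$ & $n^{-\beta/(\beta+d+2\gamma)}$ & $n^{-\beta/(\beta+2d+2\gamma)}$\\
Arbitrary, of fixed scale & $(\log\log n/\log n)^{2\beta}$ & the same\\
$q$ irrelevant features, $q\le n\le e^q$ & $(\log q/\log n)^{2\beta}$ & the same
\end{tabular}
\end{table}

The contributions are as follows.
\begin{itemize}
\item (\textbf{Methodology}) In Section~\ref{sec:def} we propose \emph{blind radial regression} (BRR). It fits the two class-wise laws of the true distance by an equation that does not involve the noise.
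\item (\textbf{Theory}) In Section~\ref{sec:cons} we prove that BRR is consistent for every distribution and every noise law. No rule based on ranks has this property. In Section~\ref{sec:rate} we determine the minimax rates and the price of not knowing the noise.
\item (\textbf{Application}) In Section~\ref{sec:app} we show that arbitrary independent irrelevant features cost radial rules only polynomially many samples, and we find the order of the exponent.
\end{itemize}

\paragraph{Organization of this paper:} Section~\ref{sec:back} gives the setting and earlier work. Section~\ref{sec:brr} contains the method and its theory, Section~\ref{sec:app} the application, and Section~\ref{sec:conc} the conclusion. All proofs are in Appendix~\ref{app}.

\section{Background}\label{sec:back}

\subsection{Problem Setting}
Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\R^d\times\{0,1\}$, and let $\eta(x)=\Pp(Y=1\mid X=x)$. For a query $x_*$, put $W_i=\|X_i-x_*\|_2^2$. We observe only
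\[
(D_i,Y_i),\qquad D_i=W_i+\xi_i\qquad(i=1,\dots,n).
\]
The $\xi_i$ are independent of the sample and i.i.d.\ with an unknown law $G$ on $\R$, which may depend measurably on $x_*$. A radial rule $\hat\eta$ is any measurable function of these observations. It estimates $\eta(x_*)$ and classifies by $1(\hat\eta\ge1/2)$. At a random query, the excess misclassification probability is at most $2\E|\hat\eta-\eta|$.

\subsection{Notation}
For $y\in\{0,1\}$, define the measures
\[
\nu_y=\Pp(W\in\cdot\,,Y=y),\qquad P_y=G*\nu_y,\qquad P_{n,y}=\frac1n\sum_{i:Y_i=y}\delta_{D_i}.
\]
We write $\nu=(\nu_0,\nu_1)$ and $\bar\nu=\nu_0+\nu_1$, and likewise for other pairs. A finite signed measure $M$ has total variation $\|M\|_1$, Fourier transform $\phi_M(s)=\int e^{isu}\dd M(u)$ and, if it lives on $[0,\infty)$, Laplace transform $\Lambda_M(t)=\int e^{-tu}\dd M(u)$. Put $\kappa_G(T)=\inf_{|s|\le T}|\phi_G(s)|$.

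The constants $c,C>0$ may change from line to line. They may depend on the fixed parameters $d,\beta,R,l,L,\gamma,c_0,\iota$ introduced below, but never on $n$, $\sigma$, $q$ or the distributions.

\subsection{$k$-NN and Local Radial Regression}
With exact distances, $k$-NN is universally consistent in $\R^d$ \cite{Sto}. See \cite{CG,GPWW} for metric spaces. Signed weights, as in \cite{Sam,OS,Cao}, remove higher-order bias. All these methods estimate the label probability at the lower end of the observed distances. Under noise this need not equal $\eta(x_*)$. Methods that denoise distances \cite{HJM} use measurements between many pairs of points, which a radial rule does not have. For the exponential sample sizes needed by kernel smoothing in high dimension, see \cite{ZP}.

\subsection{Deconvolution with Unknown Noise}
Our problem is a regression with errors in variables, evaluated at the end point of the covariate. The classical theory \cite{FT} takes $G$ to be known. Schennach and Hu \cite{SH} give conditions for identification without side information.

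The closest work is by Gassiat, Le Corff and Leh\'ericy \cite{GLL}. They recover the law of a light-tailed signal with two suitably dependent components under unknown noise, using a contrast from which the noise cancels. For compactly supported signals they obtain powers of $\log\log n/\log n$, as Meister \cite{Mei} does with partly known noise. Those results identify the whole law of the signal. Here that is impossible in general, since a convolution factor can be moved between $\nu$ and $G$. We show that $\eta(x_*)$ is identified nevertheless, with no tail or dependence condition.

\section{Blind Radial Regression}\label{sec:brr}

\subsection{Definition}\label{sec:def}
For two pairs of measures, let
\[
[\nu,\nu']=\nu_0*\nu_1'-\nu_1*\nu_0'.
\]
Then $[P,\nu']=G*[\nu,\nu']$, and so $[P,\nu]=0$ whatever $G$ is. This is the cross relation of two-channel blind identification \cite{Xu}, with the two classes as channels. We measure its violation in the norm
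\begin{align}
\|M\|_*^2&=\sup_{h>0}\iint\Big(1-\frac{|u-u'|}{h}\Big)_+\dd M(u)\dd M(u')\label{norm}\\
&=\sup_{h>0}\frac1h\int M((z,z+h])^2\dd z
=\sup_{h>0}\frac h{2\pi}\int|\phi_M(s)|^2\Big(\frac{\sin(hs/2)}{hs/2}\Big)^2\dd s.\nonumber
\end{align}
This is a kernel discrepancy maximized over the bandwidth, as in \cite{Sri}.

A \emph{model} $\mathcal V$ is a convex set of pairs of non-negative measures on $[0,\infty)$ with total mass at most one, compact under vague convergence. BRR computes
\begin{equation}
\hat\nu\in\mathop{\arg\min}_{\nu'\in\mathcal V}\big\|[P_n,\nu']\big\|_*\label{brr}
\end{equation}
and reads off the label probability of $\hat\nu$ at distance zero. The criterion is convex in $\nu'$. By Fatou's lemma and the second expression in \eqref{norm}, it is lower semicontinuous in the data and $\nu'$ jointly. Hence a Borel measurable minimizer exists \cite{BP}.

\subsection{Relation to LRR}
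LRR fits the equation $\dd\nu_1=f\dd\bar\nu$ near zero and reports $f(0)$. Convolution with $G$ destroys this equation but preserves the cross relation. BRR does not try to recover $\nu$. It only makes $H=[\nu,\hat\nu]$ small at those frequencies that the noise lets through.

Two facts make this enough. First, distances are non-negative, so $\Lambda_H$ is analytic in a half-plane and is controlled by $\phi_H$ near frequency zero. Second, the leading coefficient of $H$ at distance zero is proportional to the estimation error. In the proofs, we extract this coefficient by applying LRR to $H$ (Proposition~\ref{p:ext}).

\subsection{Universal Consistency}\label{sec:cons}
For $t,\ell>0$, take the model and estimator
\begin{equation}
\mathcal V_{t,\ell}=\{\nu':\|\bar\nu'\|_1\le1,\ \Lambda_{\bar\nu'}(t)\ge\ell\},\qquad
\hat\eta_{t,\ell}=\frac{\Lambda_{\hat\nu_1}(t)}{\Lambda_{\hat\nu_0}(t)+\Lambda_{\hat\nu_1}(t)}.\label{lap}
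\end{equation}
We use one condition on the query.
\begin{enumerate}
\item[(C-0)] $\Pp(W\le u)>0$ for all $u>0$, and $\Pp(Y=1\mid W\le u)\to\eta(x_*)$ as $u\searrow0$.
\end{enumerate}
By the Lebesgue--Besicovitch differentiation theorem, (C-0) holds at almost every query for \emph{every} law of $(X,Y)$.

\begin{theorem}\label{t:cons}
(i) Let $t_n\to\infty$, $t_n^3=o(\log n)$ and $\ell_n=e^{-t_n^2}$. Under (C-0), for every noise law $G$,
\[
\E\{\hat\eta_{t_n,\ell_n}-\eta(x_*)\}^2\to0 .
\]
Consequently, the misclassification probability of BRR tends to the Bayes error for every law of $(X,Y)$ and every noise.

(ii) No sequence of rules that depend only on the labels, sorted by $D_i$, converges to $\eta(x_*)$ for all noise laws and all distributions satisfying (C-0).
\end{theorem}

The proof of (i) uses only $W\ge0$ and (C-0). It therefore applies to any space and any dissimilarity satisfying (C-0), metric or not. Part (ii) covers all weighted nearest neighbor rules, with weights of either sign. Using the numerical value of the distance, as LRR does, is thus essential.

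\subsection{Convergence Rate Analysis}\label{sec:rate}
Fix $\beta>0$ and $R\in(0,1)$, and put
\[
a=d/2,\qquad b=\beta/2,\qquad \omega=\lceil b\rceil-1,\qquad w_0=R^2,\qquad s_d=\pi^a/\Gamma(a).
\]
Let $\mathcal Q$ be the class of laws with $\|X-x_*\|_2\le1$ for which $\Pp(X\in\cdot\,,Y=y)$ has a density $f_y$ on the ball $B_R(x_*)$ satisfying the following conditions.
\begin{enumerate}
\item[(C-1)] $f_0(x_*)+f_1(x_*)\ge l$.
\item[(C-2)] For each $y$, some polynomial $\pi_y$ of degree less than $\beta$, with coefficients bounded by $L$, satisfies $|f_y(x)-\pi_y(x-x_*)|\le L\|x-x_*\|_2^\beta$ on $B_R(x_*)$.
\end{enumerate}
These are the local smoothness conditions of \cite{Cao}, and $\eta(x_*)=f_1(x_*)/\{f_0(x_*)+f_1(x_*)\}$. So that the class is rich enough for the lower bounds, we assume $0<l\le1/(20s_d)$ and $L\ge d/s_d$.

Odd monomials integrate to zero over spheres. In polar coordinates, $\nu_y$ therefore has on $[0,w_0)$ a density
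\begin{equation}
w^{a-1}\Big\{\sum_{j=0}^\omega\lambda_{y,j}w^j+\varrho_y(w)\Big\},\qquad
|\lambda_{y,j}|\le L',\quad|\varrho_y(w)|\le L'w^b,\quad\lambda_{0,0}+\lambda_{1,0}\ge s_dl.\label{exp}
\end{equation}
Here $\lambda_{y,0}=s_df_y(x_*)$, and $L'$ depends only on $d,\beta,L$. Let $\mathcal V_\beta$ be the set of all pairs on $[0,1]$ of total mass one that satisfy \eqref{exp}. It is convex and weakly closed, hence a model. With $\hat\lambda_{y,j}$ the coefficients of the minimizer \eqref{brr}, define
\[
\hat\eta_\beta=\hat\lambda_{1,0}/(\hat\lambda_{0,0}+\hat\lambda_{1,0}).
\]
This estimator has no bandwidth and uses nothing about the noise. We write $\mathcal R_n(\hat\eta,G)=\sup_{\mathcal Q}\E\{\hat\eta-\eta(x_*)\}^2$. All infima below are over radial rules.

We first treat arbitrary noise. Let $\mathcal N^\sigma=\{G:\kappa_G(1/\sigma)\ge1/2\}$. Every law belongs to some $\mathcal N^\sigma$, and every law of variance at most $\sigma^2$ belongs to $\mathcal N^\sigma$.

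\begin{theorem}\label{t:log}
Let $n\ge3$, $\sigma\ge1$ and $m_n=\max\{1,\log n/\log(e\sigma\log n)\}$. Then
\[
\sup_{G\in\mathcal N^\sigma}\mathcal R_n(\hat\eta_\beta,G)\le Cm_n^{-2\beta},\qquad
\inf_{\hat\eta}\mathcal R_n\big(\hat\eta,N(0,\sigma^2)\big)\ge c\,m_n^{-2\beta}.
\]
\end{theorem}

So BRR is minimax for all $n$ and $\sigma$ at once, and in the worst case it would not help to know $G$. The noise level enters only through its logarithm.

The same estimator is much faster when the noise is less smooth. For $\gamma\ge0$ and a fixed $c_0\in(0,1/100]$, let
\[
\mathcal N_\gamma=\{G:|\phi_G(s)|\ge c_0(1+|s|)^{-\gamma}\text{ for all }s\}.
\]
Standard Laplace noise belongs to $\mathcal N_2$. Any noise that vanishes with probability at least $0.51$ belongs to $\mathcal N_0$.

\begin{theorem}\label{t:poly}
Let $\gamma>0$ and $\iota>0$, or let $\gamma=\iota=0$.

(i) (Unknown noise.)
\[
c\,n^{-\frac{\beta}{\beta+2d+2\gamma}-\iota}\le\inf_{\hat\eta}\sup_{G\in\mathcal N_\gamma}\mathcal R_n(\hat\eta,G)\le\sup_{G\in\mathcal N_\gamma}\mathcal R_n(\hat\eta_\beta,G)\le Cn^{-\frac{\beta}{\beta+2d+2\gamma}}.
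\]
(ii) (Known noise.) We have $\sup_{G\in\mathcal N_\gamma}\inf_{\hat\eta}\mathcal R_n(\hat\eta,G)\le Cn^{-\frac{\beta}{\beta+d+2\gamma}}$. If $d\ge2$, the left side is at least $c\,n^{-\frac{\beta}{\beta+d+2\gamma}-\iota}$.
\end{theorem}

The dimension doubles because a convolution of two radial laws vanishes at zero like a radial law in dimension $2d$. The lower bound in (i) shows that no radial rule avoids this loss.

\section{Application to Irrelevant Features}\label{sec:app}
Let the covariate be $(X,V)\in\R^{d+q}$, where $V$ is independent of $(X,Y)$, and let the query be $(x_*,v_*)$. The exact squared Euclidean distance is $D=W+\xi$ with $\xi=\|V-v_*\|_2^2$. The coordinates of $V$ may depend on each other. The relevant subspace may be unknown and arbitrarily rotated, since a radial rule never refers to it.

\begin{theorem}\label{t:irr}
There is a constant $q_0$ such that the following hold for $q\ge q_0$ and $q\le n\le e^q$, with $k_n=\log n/\log q$.

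(i) If $\mathrm{Var}\,\|V-v_*\|_2^2\le q^2$, then $\mathcal R_n(\hat\eta_\beta,G)\le Ck_n^{-2\beta}$.

(ii) If $V\sim N(0,I_q)$ and $\|v_*\|_2^2\le2q$, then $\inf_{\hat\eta}\mathcal R_n(\hat\eta,G)\ge c\,k_n^{-2\beta}$.

(iii) In the setting of (ii), let $\hat\eta=\sum_i\alpha_iY_i$, where the weights $\alpha_i\ge0$ sum to one and are functions of $D_1,\dots,D_n$. Whenever $W\le1$, and whatever the value of $\eta(x_*)$,
\[
\E\hat\eta\le5\,\Pp(Y=1)+ne^{-q/30}.
\]

(iv) Let $X$ have any law whose support has diameter at most one, let $\eta$ be $L$-Lipschitz, and let $V$ have any law on $[0,1]^q$. Restrict the model in \eqref{lap} to measures on $[0,1]$. For some $t,\ell$ depending only on $d,n,q$, the excess misclassification probability of $\hat\eta_{t,\ell}$ is at most $C\log(2k_n)/k_n$.
\end{theorem}

The setting of (ii) is a special case of (i). Thus, for small fixed $\epsilon$ and $q\to\infty$, the sample size that radial rules need for root mean squared error $\epsilon$ is $q^{\Theta(\epsilon^{-1/\beta})}$. By (iii), $k$-NN and kernel smoothers cannot find a region where a rare class dominates before $n$ is exponential in $q$. Part (iv) shows that polynomial sample size needs no density at all.

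\section{Conclusion}\label{sec:conc}
The label probability at distance zero can be learned from distances with arbitrary unknown additive noise. BRR is universally consistent, adapts to the noise at the optimal rates, and removes the exponential cost of irrelevant features.

The results have limits. The noise must be independent of the true distance and the label. The estimator $\hat\eta_\beta$ uses the parameters of $\mathcal Q$. For $\gamma>0$, Theorem~\ref{t:poly} determines the exponent but not smaller factors. The lower bounds concern radial rules only. Finally, we have not studied the numerical solution of \eqref{brr}.

\appendix
\section{Proofs}\label{app}
The supporting propositions are in Appendix~\ref{app:sup}. Throughout, $H=[\nu,\hat\nu]$ and $\mathcal E_n=\max_y\|P_{n,y}-P_y\|_*$.

For lower bounds we use Le Cam's inequality. If two $n$-sample laws are within total variation distance $1/2$, every estimator has mean squared error at least $1/16$ of the squared difference of the targets under one of them.

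\subsection{Proof of Theorem~\ref{t:cons}}
Write $t=t_n$ and $F(t)=\Lambda_{\nu_1}(t)/\Lambda_{\bar\nu}(t)$.

\paragraph{Step 1: Reduction to $\Lambda_H$.} By Jensen's inequality, $\E e^{-tW}\ge(\E e^{-W})^t\ge e^{-t^2}$ for large $t$. So $\nu\in\mathcal V_{t,\ell}$ for large $n$. Whenever $\nu\in\mathcal V_{t,\ell}$,
\begin{equation}
|\hat\eta_{t,\ell}-F(t)|=\frac{|\Lambda_H(t)|}{\Lambda_{\bar\nu}(t)\,\Lambda_{\hat\nu_0+\hat\nu_1}(t)}\le\ell^{-2}|\Lambda_H(t)|.\label{ratio}
\end{equation}

\paragraph{Step 2: Analytic continuation.} Choose $T>0$ with $\kappa_G(T)\ge1/2$. By Proposition~\ref{p:basic} and Markov's inequality, $T^{-1}\int_{-T}^T|\phi_H|^2\le n^{-1/2}$ with probability tending to one.

The function $\Lambda_H$ is analytic in the right half-plane, continuous up to the boundary, and bounded by one. Subharmonicity gives
\[
\log|\Lambda_H(t)|\le\int\log|\phi_H(s)|\,\frac{t}{\pi(t^2+s^2)}\dd s .
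\]
Let $\tau$ be the mass that this Poisson kernel gives to $[-T,T]$. For $t\ge T$ we have $\tau\ge T/(\pi t)$, so the kernel is at most $\tau/T$. Discard the non-positive contribution of $|s|>T$ and apply Jensen's inequality to the rest. On the event above,
\[
\log|\Lambda_H(t)|\le\frac\tau2\log\Big(\frac1T\int_{-T}^T|\phi_H|^2\Big)\le-\frac{T\log n}{4\pi t}.
\]
Hence \eqref{ratio} is at most $\exp\{2t^2-T\log n/(4\pi t)\}$, which tends to zero.

\paragraph{Step 3: The limit of $F$.} Given $\epsilon>0$, (C-0) provides $u_0>0$ with $|\nu_1[0,u]-\eta(x_*)\bar\nu[0,u]|\le\epsilon\,\bar\nu[0,u]$ for $0<u\le u_0$. Since $\Lambda_M(t)=\int_0^\infty te^{-tu}M[0,u]\dd u$,
\[
|F(t)-\eta(x_*)|\le\epsilon+\frac{e^{-tu_0}}{\Lambda_{\bar\nu}(t)}\le\epsilon+\frac{e^{-tu_0/2}}{\bar\nu[0,u_0/2]} .
\]
So $F(t)\to\eta(x_*)$. The estimator lies in $[0,1]$, and dominated convergence gives both assertions of (i).

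\paragraph{Step 4: Rank rules.} Let $X$ be uniform on $B_1(x_*)$, let $\eta(x)=\|x-x_*\|_2^2$, and let $G$ be Cauchy. Then $\eta(x_*)=0$. The Cauchy distribution function satisfies $G((-\infty,z-w])/G((-\infty,z])\to1$ as $z\to-\infty$, uniformly in $w\in[0,1]$. Thus $\Pp(Y=1\mid D\le z)\to\Pp(Y=1)>0$.

Take an increasing bijection $\Phi:\R\to(0,1)$. Consider the noiseless problem whose squared distance and label are distributed as $(\Phi(D),Y)$, with an independent uniform direction. It satisfies (C-0) with target $\Pp(Y=1)$. The sorted labels have the same law in both problems, which proves (ii). \qed

\subsection{Proof of Theorem~\ref{t:log}}
\paragraph{Step 1: The error as a coefficient of $H$.} Both $\nu$ and $\hat\nu$ satisfy \eqref{exp}. We use the identity $\int_0^uw^{x-1}(u-w)^{x'-1}\dd w=\mathrm B(x,x')u^{x+x'-1}$. It shows that $H$, which lives on $[0,2]$, has on $[0,w_0)$ a density
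\[
u^{2a-1}\Big\{\sum_{j=0}^\omega\theta_ju^j+\varrho(u)\Big\},\qquad|\varrho(u)|\le Cu^b.
\]
Its leading coefficient is
\[
\theta_0=\mathrm B(a,a)(\lambda_{0,0}\hat\lambda_{1,0}-\lambda_{1,0}\hat\lambda_{0,0})
=\mathrm B(a,a)(\lambda_{0,0}+\lambda_{1,0})(\hat\lambda_{0,0}+\hat\lambda_{1,0})\{\hat\eta_\beta-\eta(x_*)\}.
\]
Apply Proposition~\ref{p:ext} with $\alpha=2a=d$. For any $h$ and $K$ satisfying its conditions,
\begin{equation}
|\hat\eta_\beta-\eta(x_*)|\le Ch^b+Ch^{-d}\max_{0\le j\le\omega}\Big|\int K(u)(u/h)^j\dd H(u)\Big|.\label{master}
\end{equation}

\paragraph{Step 2: Upper bound.} For $u=2\sin^2\vartheta\in[0,2]$, let
\[
S_m(u)=\frac{\sin((2m+1)\vartheta)}{(2m+1)\sin\vartheta}.
\]
This is a polynomial of degree $m$ in $u$, with $S_m(0)=1$ and $|S_m(u)|\le\min\{1,1/(m\sqrt u)\}$. Markov's inequality for polynomials gives $|S_m'|\le m^2$, so $S_m\ge1/2$ on $[0,1/(2m^2)]$.

Take $h=m^{-2}$ and $K=S_m^{2N}$, with $N$ as in Proposition~\ref{p:ext}. Each $K(u)(u/h)^j$ is a polynomial of degree at most $J=2Nm+\omega$, bounded by one on $[0,2]$. If $h\le w_0$, then \eqref{master} and Propositions~\ref{p:basic} and~\ref{p:pol} give
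\[
|\hat\eta_\beta-\eta(x_*)|\le Cm^{-\beta}+Cm^{2d}\big\{(C\sigma J)^J\mathcal E_n^{2/3}+(C/J)^J\big\}.
\]
Let $m=\lfloor c_1m_n\rfloor$ with a small constant $c_1$. If $m<w_0^{-1/2}$, then $m_n$ is bounded and the claim is trivial. Otherwise $m\le\log n$, and $(C\sigma J)^J\le n^{1/6}$ when $c_1$ is small enough. Since $\E\mathcal E_n^{4/3}\le Cn^{-2/3}$, the risk is at most $Cm^{-2\beta}+Cm^{4d}n^{-1/3}\le Cm^{-2\beta}$.

\paragraph{Step 3: Two distributions with matching moments.} We use moment matching, as in \cite{CL}. Let $P_m^{(a-1,1)}$ be the Jacobi polynomial, and put
\[
g(w)=\epsilon\,m^{-\beta}(1-w)\,\frac{P_m^{(a-1,1)}(1-2w)}{P_m^{(a-1,1)}(1)} .
\]
By orthogonality, $\int_0^1w^jg(w)w^{a-1}\dd w=0$ for $0\le j<m$.

Theorem 7.32.2 of \cite{Sze} gives, for fixed $\alpha\ge-1/2$ and $\alpha'>-1$,
\[
|P_m^{(\alpha,\alpha')}(\cos\vartheta)|\le C\min\{m^\alpha,\ m^{-1/2}\vartheta^{-\alpha-1/2}\}\qquad(0<\vartheta\le\pi/2).
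\]
For $w\le1/2$, use the first bound. For $w\ge1/2$, use the second bound together with $|P_m^{(a-1,1)}(-x)|=|P_m^{(1,a-1)}(x)|$. Here $2w-1=\cos\vartheta$, so the factor $1-w\le\vartheta^2$ absorbs $\vartheta^{-3/2}$. Since $P_m^{(a-1,1)}(1)\ge cm^{a-1}\ge cm^{-1/2}$, we obtain $|g|\le C\epsilon m^{-\beta}$ on $[0,1]$.

Markov's inequality now gives $|g^{(j)}|\le C\epsilon m^{2j-\beta}$ for $j\le\omega+1$. The Taylor coefficients of $g$ at zero up to order $\omega$ are therefore at most $C\epsilon$. The remainder is at most
\[
C\epsilon m^{-2b}\min\{(m^2w)^\omega,(m^2w)^{\omega+1}\}\le C\epsilon w^b .
\]
Let $X$ be uniform on $B_1(x_*)$, and consider $\eta=1/2$ and $\eta=\{1+g(W)\}/2$. For a small constant $\epsilon$, both laws belong to $\mathcal Q$. Their targets differ by $\epsilon m^{-\beta}/2$.

\paragraph{Step 4: Indistinguishability.} Suppose that the noise has a density $p$ with
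\begin{equation}
\|p^{(m)}\|_1\le(C\sqrt m/\sigma)^m.\label{der}
\end{equation}
This holds for $N(0,\sigma^2)$, which is the convolution of $m$ normal densities of variance $\sigma^2/m$, each with a derivative of $L^1$ norm at most $\sqrt m/\sigma$.

The two versions of $\nu_y$ differ by a measure on $[0,1]$ of total variation at most one, whose moments of order less than $m$ vanish. By Taylor's formula, the two versions of $P_y$ differ in total variation by at most
\[
\|p^{(m)}\|_1/m!\le\{C_1/(\sigma m)\}^{m/2}
\]
for some constant $C_1$.

Let $x=\log(e\sigma\log n)$ and $m=\lceil C_2m_n\rceil$, with $C_2=\max\{12,eC_1\}$. Then $\sigma m/C_1\ge e^x/x\ge e^{x/2}$. The last display is thus at most $e^{-mx/4}\le n^{-3}$. The $n$-sample laws are within total variation distance $1/2$, and Le Cam's inequality applies. \qed

\subsection{Proof of Theorem~\ref{t:poly}}
\paragraph{Step 1: Upper bounds.} Fix a Schwartz function $\Psi\ge0$ with $\Psi(0)=1$ whose Fourier transform is supported in $[-1,1]$. Let $K(u)=\Psi(u/h)$. The transform of $v^j\Psi(v)$ has the same support. Fourier inversion and the Cauchy--Schwarz inequality give, for any $M$,
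\begin{equation}
\Big|\int K(u)(u/h)^j\dd M(u)\Big|\le C\Big(h\int_{-1/h}^{1/h}|\phi_M|^2\Big)^{1/2}.\label{band}
\end{equation}
For $G\in\mathcal N_\gamma$, Proposition~\ref{p:basic} and \eqref{master} yield
\[
|\hat\eta_\beta-\eta(x_*)|\le C(h^b+h^{-2a-\gamma}\mathcal E_n).
\]
The choice $h=w_0n^{-1/(2(b+2a+\gamma))}$ proves the upper bound in (i).

If $G$ is known, let $\tilde\nu\in\mathcal V_\beta$ minimize $\max_y\|P_{n,y}-G*\nu_y'\|_*$. Then $\|G*(\tilde\nu_y-\nu_y)\|_*\le2\mathcal E_n$. Apply Proposition~\ref{p:ext} to $M=(\tilde\nu_y-\nu_y)/2$ with $\alpha=a$, and use \eqref{band} and \eqref{freq}. This gives $|\tilde\lambda_{y,0}-\lambda_{y,0}|\le C(h^b+h^{-a-\gamma}\mathcal E_n)$. Taking the ratio of the coefficients and optimizing $h$ proves the upper bound in (ii).

\paragraph{Step 2: Two distributions.} Let $\psi$ be smooth with values in $[0,1]$, equal to one on $[0,w_0]$ and to zero beyond $(1+w_0)/2$. For $w>0$, put $\rho(w)=w^{a-1}\psi(w)/40$. Let
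\[
A=1-2\textstyle\int\rho\ge9/10,\qquad A_0=A/3,\qquad A_1=2A/3 .
\]
Fix integers $k\ge1$ and $N\ge a+k+3$. Take a bounded function $\varphi$, supported in $[0,1]$ and equal to one on $[0,1/2]$, with $\int v^{a-1+j}\varphi(v)\dd v=0$ for $0\le j<N$. It exists because these $N$ moments can be prescribed by the values of $\varphi$ on $(1/2,1)$. For $h\le w_0$, set
\[
g(w)=\epsilon h^bw^{a-1}\varphi(w/h),\qquad\nu_y=\rho+A_y\delta_1,\qquad\nu_y'=\nu_y+A_yg .
\]
For a small constant $\epsilon$, both pairs are non-negative and have total mass one. With a uniform direction, they define laws in $\mathcal Q$ with constant polynomials $\pi_y$. Indeed, the remainder in (C-2) vanishes for $W\le h/2$ and is at most $C\epsilon h^b$ otherwise. The first target is $1/2$. Since $A_1=2A_0$, the second exceeds it by at least $ch^b$.

\paragraph{Step 3: Two noise laws.} Take $h_1\in[h,1]$. Let $B$ be the Cauchy density of scale $h_1$, and let $\Pi$ be the law on $\mathbb Z$ with masses $2^{-|j|}/3$. With $\tau=h_1^\gamma/2$, define
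\[
\zeta=\Pi*\{(1-\tau)B+\tau\delta_0\},\qquad G=\zeta*\bar\nu',\qquad G'=\zeta*\bar\nu .
\]
We have $\phi_\Pi\ge1/9$. Treating $|s|\le1/h_1$ and $|s|>1/h_1$ separately,
\[
\phi_\zeta(s)\ge\frac{(1-\tau)e^{-h_1|s|}+\tau}{9}\ge\frac{(1+|s|)^{-\gamma}}{18e}.
\]
The atom at $1$ gives $|\phi_{\bar\nu}|,|\phi_{\bar\nu'}|\ge2A-1\ge4/5$. So $\zeta$, $G$ and $G'$ belong to $\mathcal N_\gamma$.

Let $P_y=G*\nu_y$ and $P_y'=G'*\nu_y'$. The atoms cancel in the difference:
\[
P_y'-P_y=\zeta*g*(A_y\bar\nu-A\nu_y)=(2A_y-A)\,\zeta*\Delta,\qquad\Delta:=g*\rho .
\]
Moreover $P_y\ge AA_y\,\zeta*\delta_2\ge c\,\Pi*B$, because $\Pi*\delta_2\ge\Pi/4$. The Cauchy--Schwarz inequality gives $(\Pi*f)^2\le(\Pi*B)\,\{\Pi*(f^2/B)\}$ for any $f$. The chi-square divergence between the two laws of one observation therefore satisfies
\begin{equation}
\chi^2\le C\int\frac{(B*\Delta)^2+\tau^2\Delta^2}{B}.\label{chi}
\end{equation}

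\paragraph{Step 4: Evaluation of \eqref{chi}.} The function $\Delta$ is supported in $[0,2]$, and its moments of order less than $N$ vanish. For $u\le2h$, we have $|\Delta(u)|\le Ch^bu^{2a-1}\le Ch^{b+2a-1}$. For $u\ge2h$, expand $\rho$ around $u$ and use $|\rho^{(N)}(w)|\le Cw^{a-1-N}$. The vanishing moments of $g$ give $|\Delta(u)|\le Ch^{a+b+N}u^{a-1-N}$. Together,
\begin{equation}
|\Delta(u)|\le Ch^{b+2a-1}(1+u/h)^{-k-4}.\label{env}
\end{equation}
Since $1/B(u)\le Ch_1(1+u/h)^2$ for $u\ge0$, we get $\int\Delta^2/B\le Ch^{2(b+2a)}h_1/h$.

Next, $|B^{(k)}(z-v)|\le Ch_1^{-k}(1+u/h)^2B(z)$ for $0\le v\le u$. Taylor's formula, the vanishing moments of $\Delta$ and \eqref{env} give
\[
|B*\Delta(z)|\le Ch_1^{-k}B(z)\int|\Delta(u)|\,u^k(1+u/h)^2\dd u\le Ch^{b+2a}(h/h_1)^kB(z).
\]
Hence
\[
\chi^2\le Ch^{2(b+2a)}\big\{(h/h_1)^{2k}+h_1^{2\gamma+1}/h\big\}.
\]
If $\gamma=0$, take $h_1=h$, so that $\chi^2\le Ch^{2(b+2a)}$. If $\gamma>0$, take $h_1=h^{1-\iota'}$ and $k\ge\gamma/\iota'$ for a small $\iota'>0$. Then $\chi^2\le Ch^{2(b+2a+\gamma)-\iota'(2\gamma+1)}$.

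Choose $h$ so that this bound equals $1/(2n)$, enlarging $C$ if needed to ensure $h\le w_0$. The $n$-sample divergence is at most $e^{1/2}-1<1$, so the total variation distance is at most $1/2$. Le Cam's inequality gives a risk of at least $ch^{2b}$. For small enough $\iota'$, this is the lower bound in (i).

For (ii), use the noise $\zeta$ under both hypotheses. Then $P_y'-P_y=A_y\,\zeta*g$ and $P_y\ge A_y\,\zeta*\delta_1\ge c\,\Pi*B$. If $d\ge2$, the function $g$ satisfies \eqref{env} with $a$ in place of $2a$, and its moments of order less than $N$ vanish. The same calculation applies with this substitution. \qed

\subsection{Proof of Theorem~\ref{t:irr}}
\paragraph{Parts (i) and (ii).} Part (i) is Theorem~\ref{t:log} with $\sigma=q$, for which $m_n\ge k_n/3$.

For (ii), we repeat Steps 3 and 4 of that proof with $\sigma=\sqrt q$. The integer $m$ chosen there is at most $Ck_n\le Cq/\log q\le(q-1)/4$. It remains to check \eqref{der}. The noise is a $\chi^2_{q-1}$ variable plus an independent variable. Its density is thus the convolution of a probability measure with $m$ chi-square densities, each with $r=\lfloor(q-1)/m\rfloor\ge4$ degrees of freedom. Each of these is absolutely continuous and unimodal, with maximum at most $C/\sqrt r$. Its derivative therefore has $L^1$ norm at most $C\sqrt{m/q}$, which gives \eqref{der}.

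\paragraph{Part (iii).} With $\lambda=\|v_*\|_2^2$, the noise density is
\[
p(z)\propto e^{-z/2}z^{q/2-1}\sum_{j\ge0}\frac{(\lambda z/4)^j}{j!\,\Gamma(q/2+j)}.
\]
The logarithmic derivative of the series lies in $[0,\lambda/(2q)]\subset[0,1]$. So $|(\log p)'|\le3/2$ on $[q/2,\infty)$. For $z\ge q/2+1$, it follows that
\[
\Pp(Y=1\mid D=z)=\frac{\int p(z-w)\dd\nu_1(w)}{\int p(z-w)\dd\bar\nu(w)}\le e^{3/2}\,\Pp(Y=1).
\]
The variable $D$ is stochastically larger than $\chi^2_q$. The bound $\Pp(\chi_q^2\le q-2\sqrt{qx})\le e^{-x}$ of \cite{LM} gives $\Pp(D<q/2+1)\le e^{-q/30}$ for $q\ge8$. Conditioning on $D_1,\dots,D_n$ and using a union bound proves the claim.

\paragraph{Part (iv).} For every query, the noise belongs to $\mathcal N^q$. Let
\[
m=\lfloor c_1k_n\rfloor,\qquad t=\frac{m^2}{10(d+1)\log m},\qquad\ell=t^{-d},
\]
with $c_1$ so small that $(Cqm)^m\le n^{1/6}$ for the constant of Proposition~\ref{p:pol}. We may assume that $m$ is large, since otherwise the claim is trivial for any $t,\ell$. Then $m\le t\le m^2$.

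Partition the support of $X$ into at most $Ct^{d/2}$ cells of diameter at most $t^{-1/2}$. The cells of mass less than $e\,t^{-d}$ have total mass at most $Ct^{-1/2}$. For a query in any other cell, $\Lambda_{\bar\nu}(t)\ge t^{-d}$, so $\nu$ belongs to the model. Splitting at $W=(d+1)\log t/t$ gives
\[
|F(t)-\eta(x_*)|\le L\sqrt{(d+1)\log t/t}+1/t\le C\log m/m .
\]

A function analytic and bounded by $M$ inside the Bernstein ellipse of parameter $r>1$ has Chebyshev truncation error at most $2Mr^{-m}/(r-1)$ in degree $m$ \cite[Theorem 8.2]{Tre}. Apply this to $e^{-tu}$ on $[0,2]$ with $r=e^{m/t}$ and $M=\exp\{t(\cosh(m/t)-1)\}\le e^{0.55m^2/t}$. The error is at most $2(t/m)e^{-0.45m^2/t}\le2m^{-4d-3}$. Now \eqref{ratio} and Propositions~\ref{p:basic} and~\ref{p:pol} give
\[
\E|\hat\eta_{t,\ell}-F(t)|\le Cm^{4d}\big\{m^{-4d-3}+n^{-1/6}+(C/m)^m\big\}\le C/m,
\]
where we used $m\le\log n$. Averaging over the query completes the proof. \qed

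\subsection{Supporting Propositions}\label{app:sup}

\begin{prop}\label{p:basic}
We have $\E\mathcal E_n^2\le C/n$ with an absolute constant $C$. If $\nu\in\mathcal V$, then $\|H\|_1\le1$, and for all $T>0$,
\[
\frac1T\int_{-T}^T|\phi_H(s)|^2\dd s\le\frac{28\,\mathcal E_n^2}{\kappa_G(T)^2}.
\]
\end{prop}
\begin{proof}
Let $Z_i=(D_i,Y_i)$ and $k_h(Z,Z')=1(Y=Y'=y)(1-|D-D'|/h)_+$. Let $\tilde k_h$ be its doubly centered (Hoeffding) projection. Then
\[
\|P_{n,y}-P_y\|_*^2=\sup_h\,n^{-2}\sum_{i,j}\tilde k_h(Z_i,Z_j),
\]
and rational $h$ suffice. The diagonal terms contribute at most $2/n$. For a countable VC-subgraph class of symmetric kernels bounded by one, the maximal inequality for degenerate $U$-processes states that
\[
\E\sup_k\Big|\sum_{i\ne j}\tilde k(Z_i,Z_j)\Big|\le Cn,
\]
with $C$ depending only on the VC dimension (\cite{She}; \cite[Theorem 8]{GM}). Our kernels are non-decreasing in $h$, so their subgraphs are nested and have VC dimension one. This proves the first claim.

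The Fourier expression in \eqref{norm} gives $\|M*M'\|_*\le\|M\|_*\|M'\|_1$. With $h=1/T$, it also gives
\begin{equation}
\frac1T\int_{-T}^T|\phi_M|^2\le7\|M\|_*^2.\label{freq}
\end{equation}
By the first of these bounds, $\|[P_n,\nu']-[P,\nu']\|_*\le\mathcal E_n$ for all $\nu'\in\mathcal V$. Since $[P,\nu]=0$ and $\hat\nu$ is a minimizer,
\[
\|G*H\|_*=\|[P,\hat\nu]\|_*\le\|[P_n,\nu]\|_*+\mathcal E_n\le2\mathcal E_n .
\]
Apply \eqref{freq} to $G*H$. Finally, $\|H\|_1\le1$ because both pairs have total mass at most one.
\end{proof}

\begin{prop}\label{p:ext}
Fix $\alpha>0$, an integer $N\ge\alpha+2b+1$, and $C_0\ge1$. Let $M$ be a signed measure on $[0,2]$ with $\|M\|_1\le1$. Suppose that on $[0,w_0)$ it has a density $u^{\alpha-1}\{\sum_{j\le\omega}\theta_ju^j+\varrho(u)\}$ with $|\varrho(u)|\le C_0u^b$. Let $0<h\le w_0$, and let $K$ satisfy
\[
0\le K(u)\le C_0(1+u/h)^{-N}\ \text{ on }[0,2],\qquad K\ge1/C_0\ \text{ on }[0,h/C_0].
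\]
Then, with $C$ depending only on $\alpha,b,N,C_0,w_0$,
\[
|\theta_0|\le Ch^b+Ch^{-\alpha}\max_{0\le j\le\omega}\Big|\int K(u)(u/h)^j\dd M(u)\Big| .
\]
\end{prop}
\begin{proof}
Let $\Gamma_{ij}=\int_0^{w_0/h}K(hv)v^{\alpha-1+i+j}\dd v$ for $0\le i,j\le\omega$. Then
\[
\Big|h^{-\alpha}\int K(u)(u/h)^i\dd M(u)-\sum_{j=0}^\omega\Gamma_{ij}\theta_jh^j\Big|\le Ch^b .
\]
Indeed, $\varrho$ contributes at most $Ch^b\int_0^\infty(1+v)^{-N}v^{\alpha-1+i+b}\dd v\le Ch^b$, and $[w_0,2]$ contributes at most $Ch^{N-\omega-\alpha}\le Ch^b$. The matrix $\Gamma$ dominates $C_0^{-1}$ times the Gram matrix of $1,v,\dots,v^\omega$ in $L^2([0,1/C_0],v^{\alpha-1}\dd v)$, which is fixed and positive definite. Solving for $(\theta_jh^j)_{j\le\omega}$ proves the claim.
\end{proof}

\begin{prop}\label{p:pol}
Let $M$ be a signed measure on $[0,2]$ with $\|M\|_1\le1$. Let $\sigma\ge1$, and suppose that $\sigma\int_{-1/\sigma}^{1/\sigma}|\phi_M|^2\le\epsilon^2$. For $J\ge1$, every polynomial $f$ of degree at most $J$ satisfies, with an absolute constant $C$,
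\[
\Big|\int f\dd M\Big|\le\big\{(C\sigma J)^J\epsilon^{2/3}+(C/J)^J\big\}\max_{[0,2]}|f| .
\]
\end{prop}
\begin{proof}
Let $S\le1$ be the maximum of $|\phi_M|$ on $[-1/\sigma,1/\sigma]$. As $\phi_M$ is $2$-Lipschitz, $|\phi_M|\ge S/2$ on a subinterval of length $S/(4\sigma)$. Hence $S^3\le16\epsilon^2$.

The Taylor polynomial of degree $2J$ of $s\mapsto\phi_M(s/\sigma)$ is bounded on $[-1,1]$ by $S+(2/\sigma)^{2J+1}/(2J+1)!$. Expansion in Chebyshev polynomials shows that the coefficients of a polynomial of degree $r\ge1$ are at most $C^r$ times its maximum modulus on $[-1,1]$. The same holds with $[0,2]$ in place of $[-1,1]$. For $j\le J$ we obtain
\[
\Big|\int u^j\dd M\Big|\le j!\,\sigma^jC^J\Big\{S+\frac{(2/\sigma)^{2J+1}}{(2J+1)!}\Big\}\le(C\sigma J)^J\epsilon^{2/3}+(C/J)^J,
\]
because $J!/(2J+1)!\le J^{-J}$. Summing against the coefficients of $f$ proves the claim.
\end{proof}

\end{document}
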